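\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\osc}{osc}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\inj}{\text{inj}}
\newcommand{\nom}{\text{nom}}

\begin{document}
\title{Sharp Worst-Case Convergence Rates of Deadband PI Voltage Control in Resistive Multi-Terminal HVDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every terminal of a multi-terminal high-voltage direct current grid must have its voltage brought into an operating range. Andreasson and Li proved that a decentralized PI controller with deadband achieves this asymptotically when all ranges are equal. In their model, with resistive lines and constant current loads, we show that convergence holds for arbitrary ranges, and we determine its worst-case speed. If the $n$ terminals share a range of positive width, the largest voltage violation at time $t$ is at most $c(1+t)^{-1}e^{-t/(cn)}$. The constant $c$ depends only on the width and on per-terminal bounds for the parameters, loads and initial states. It does not depend on the size, topology or resistances of the grid. With a common setpoint and no deadband, the size-independent rate is $t^{-1/4}$ instead of $t^{-1}$. With unequal ranges that have a common interior point, the worst-case settling time is linear in $n$. Explicit grids with suitable loads attain all three rates up to constants. Finally, for a common range of positive width, a common nominal voltage, integral gains proportional to the droop gains and integrators started at zero, we show that proportional current sharing holds in the limit of low resistances for loads of any size.
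\end{abstract}

\section{Introduction}
High-voltage direct current (HVDC) lines carry power from remote generation to distant consumers, and joining several of them gives a multi-terminal HVDC (MTDC) grid. The voltages of such a grid change quickly, which favors controllers that use only local measurements. Since equipment is endangered by its own voltage, the terminal furthest from its operating range matters more than the average terminal. As grids are extended, one would also like guarantees that survive the addition of terminals and lines.

Andreasson and Li \cite{AL} proposed a decentralized PI controller whose integrator runs only while the local voltage is out of range. Their main result \cite[Theorem~6]{AL} is that the voltages approach the operating range under any constant load, provided that all terminals have the same range. No rate is given. They also obtain proportional current sharing in the limit of low resistances, for small loads and nearly nominal initial voltages \cite[Lemma~7]{AL}.

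Several other voltage controllers have been studied with scalability in mind. Line-independent plug-and-play designs \cite{TRF} guarantee stability for any interconnection. The distributed controller of \cite{SSB} addresses voltage limits and current sharing, and has a scalable exponential stability certificate under tuning and time-scale conditions. Closest to our question is \cite{ATSJ}, where an $\mathcal{H}_2$ norm averaged over the terminals is bounded independently of the grid, for linear droop and distributed averaging PI control with uniform parameters. Size-independent estimates in the maximum norm were formalized for general networks in \cite{BK}. We are not aware of a size-independent decay rate for the worst terminal under fully decentralized PI control, with or without deadband.

In this paper we obtain such rates for the controller of \cite{AL}, without modifying it. We first remove the assumption of equal ranges and prove exponential convergence on every fixed grid. This step is short, because the closed loop is a heavy ball system with a convex potential, a class whose convergence is well understood \cite{Alv,AGV}. The resulting rate depends on the lines. Our main result gives bounds that do not. For resistive lines, and under per-terminal bounds on the parameters and data, the largest violation at time $t$ is at most
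\begin{itemize}
\item $c(1+t)^{-1}e^{-t/(cn)}$ for equal ranges of positive width;
\item $c(1+t)^{-1/4}$ for equal ranges of zero width, that is, for ordinary PI control;
\item $c\sqrt{n/(1+t)}\,e^{-t/(cn)}$ for ranges with a common interior point.
\end{itemize}
We prove lower bounds that match the first two estimates and the settling time given by the third. Thus equal ranges are not needed for convergence, but they are needed for a size-independent rate, and the deadband improves that rate from $t^{-1/4}$ to $t^{-1}$. As a consequence of the first bound, we remove the small-load hypothesis from the current sharing result of \cite{AL} when the integral gains are proportional to the droop gains.

The proof uses one energy function per terminal, weighted by a Green's function of the grid. Localizing an energy and then maximizing over its location is an idea from the theory of extended dissipative systems \cite{GS}. The Green's function weights make the resulting estimates independent of the lines.

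Section~\ref{sec:model} describes the model. Section~\ref{sec:arb} treats arbitrary ranges, and Section~\ref{sec:rates} proves the main result. Current sharing is studied in Section~\ref{sec:sharing}, the lower bounds are given in Section~\ref{sec:lower}, and Section~\ref{sec:disc} concludes.

\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
The grid is a connected undirected graph with terminals $\mathcal{V}=\{1,\dots,n\}$ and line resistances $R_{ij}>0$. The neighbors of $i$ form the set $\mathcal{N}_i$, and the Laplacian is given by $(\LR f)_i=\sum_{j\in\mathcal{N}_i}(f_i-f_j)/R_{ij}$. We write $1_n$ for the vector of ones, $\delta_o$ for the $o$th unit vector and $[x]^+=\max(x,0)$. Products, powers, absolute values and inequalities of vectors are componentwise. For example, if $A$ is a matrix, then $fAg$ is the vector with entries $f_i(Ag)_i$.

\subsection{Model}
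We use the plant and the controller of \cite{AL}:
\begin{subequations}
\label{eq:model}
\begin{align}
C\dot V&=-\LR V+I^\inj+u, \label{eq:plant}\\
u&=-K^P(V-V^\nom)-K^Iz,\qquad \dot z=\phi(V).
\end{align}
\end{subequations}
Here $C$, $K^P$ and $K^I$ are positive diagonal matrices of capacitances and gains, $I^\inj$ is an unknown constant load, and
\[
\phi(V)_i=[V_i-\overline V_i]^+-[\underline V_i-V_i]^+ ,
\]
where $[\underline V_i,\overline V_i]$ is the nonempty operating range of terminal $i$. With $A=\LR+K^P$ and $y=I^\inj+K^PV^\nom-K^Iz$, the closed loop reads
\begin{equation}
C\dot V=-AV+y,\qquad \dot y=-K^I\phi(V).
\label{eq:cl}
\end{equation}
The vector field is globally Lipschitz, so solutions exist for all time and $V$ is twice continuously differentiable. The largest voltage violation is
\[
\Delta(t)=\|\phi(V(t))\|_\infty .
\]
We consider the two objectives of \cite{AL}.

\begin{objective}
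\label{obj:V}
Each $V_i(t)$ converges to a point of $[\underline V_i,\overline V_i]$.
\end{objective}

\begin{objective}
\label{obj:u}
The controlled currents converge to $u^*=\mu K^P1_n$, where $\mu=-\sum_iI_i^\inj/\sum_iK^P_i$.
\end{objective}

The vector $u^*$ minimizes $\sum_iu_i^2/K_i^P$ over all steady states of \eqref{eq:plant} \cite[Lemma~1]{AL}.

The model \eqref{eq:model} is unchanged if one constant is subtracted from all voltages, nominal voltages and limits. When the ranges intersect, we measure voltages from the midpoint of their intersection, which is then $[-\rho,\rho]$ for some $\rho\ge0$. We say that the ranges \emph{overlap} if $\rho>0$, and that they are \emph{uniform} if all of them equal $[-\rho,\rho]$. To compare different grids we use the following per-terminal bounds, in fixed units.

\begin{assumption}
\label{ass}
For given $\beta\ge1$ and $M>0$, all $i\in\mathcal{V}$ satisfy $C_i,K_i^P,K_i^I\in[1/\beta,\beta]$ and $|V_i(0)|,|y_i(0)|\le M$.
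\end{assumption}

\begin{remark}
If $V^\nom=0$ and $z(0)=0$, then $y(0)=I^\inj$, so $M$ bounds the load at each terminal. Nothing is assumed about $n$, the topology or the resistances.
\end{remark}

\section{Deadband PI control with arbitrary ranges}
\label{sec:arb}
We begin with a fixed grid. Differentiating \eqref{eq:cl} gives
\begin{equation}
C\ddot V+A\dot V+K^I\phi(V)=0,
\label{eq:hb}
\end{equation}
a heavy ball equation with damping matrix $A$. The proof below is the usual perturbed energy argument for such equations; see \cite{HJ}.

\begin{theorem}
\label{th:arb}
For arbitrary ranges, nominal voltages, loads and positive gains, every solution of \eqref{eq:cl} converges exponentially to an equilibrium, and Objective~\ref{obj:V} holds.
\end{theorem}

\begin{proof}
Write $\phi=\phi(V)$ and let
\[
W=\dot V^TC\dot V+\phi^TK^I\phi,\qquad X=\phi^TC\dot V .
\]
Since $\frac{d}{dt}\phi_i^2=2\phi_i\dot V_i$, equation \eqref{eq:hb} gives $\dot W=-2\dot V^TA\dot V$. The function $X$ is locally Lipschitz, and $|\dot\phi_i|\le|\dot V_i|$ almost everywhere. Hence, almost everywhere,
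\begin{align*}
\dot X&\le \dot V^TC\dot V-\phi^TA\dot V-\phi^TK^I\phi\\
&\le \dot V^T\big(C+\tfrac12A(K^I)^{-1}A\big)\dot V-\tfrac12\phi^TK^I\phi .
\end{align*}
The matrix $A$ is positive definite. For small $\varepsilon>0$, the function $W+\varepsilon X$ therefore lies between $W/2$ and $2W$, and its derivative is at most $-\alpha W$ for some $\alpha>0$. So $\dot V$ and $\dot y=-K^I\phi$ decay exponentially. It follows that $(V,y)$ converges exponentially to an equilibrium, at which $\phi(V)=0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:arb} extends to lines with inductances $\ell_{ij}\ge0$, for which $\ell_{ij}\dot I_{ij}=V_i-V_j-R_{ij}I_{ij}$. Adding $\sum\ell_{ij}\dot I_{ij}^2$ to $W$ gives $\dot W=-2\dot V^TK^P\dot V-2\sum R_{ij}\dot I_{ij}^2$, with sums over lines. The first term in the bound on $\dot X$ becomes a quadratic form in $(\dot V,\dot I)$, and the argument is otherwise the same. In the rest of the paper the lines are resistive.
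\end{remark}

\section{Grid-independent convergence rates}
\label{sec:rates}
The constants in the proof above depend on $\LR$, and $W$ is a sum over all terminals. Our main result avoids both dependencies.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{ass} hold. There are constants $c_\beta$, depending only on $\beta$, and $c$, depending only on $\beta$, $M$ and $\rho$, such that on every grid and for all $t\ge0$:
\begin{enumerate}
\item[(a)] if the ranges are uniform and $\rho>0$, then
\[
\Delta(t)\le \frac{c}{1+t}\,e^{-t/(cn)};
\]
\item[(b)] if the ranges are uniform and $\rho\ge0$, then
\[
\Delta(t)\le c_\beta M(1+t)^{-1/4};
\]
\item[(c)] if the ranges overlap, then
\[
\Delta(t)\le c\sqrt{\frac{n}{1+t}}\;e^{-t/(cn)}.
\]
\end{enumerate}
\end{theorem}

Throughout this section Assumption~\ref{ass} holds and every range contains $0$. The constants $c_\beta,c\ge1$ may change from line to line, but keep the stated dependence.

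\subsection{Weighted energies}
Assumption~\ref{ass} does not bound $\dot V(0)$, so we first subtract the free response $r(t)=e^{-tC^{-1}A}V(0)$. Let $a=\beta^{-2}$. The matrix $-C^{-1}A$ has nonnegative off-diagonal entries and row sums at most $-a$, so $\|r(t)\|_\infty\le Me^{-at}$. Define
\[
v=V-r,\quad w=\dot v,\quad \psi=\phi(v),\quad \eta=\phi(V)-\psi .
\]
Then $v(0)=\psi(0)=0$, $\|\eta(t)\|_\infty\le Me^{-at}$, and
\begin{align}
Cw&=-Av+y,\qquad \dot y=-K^I(\psi+\eta), \label{eq:v}\\
C\dot w&=-Aw-K^I(\psi+\eta). \label{eq:w}
\end{align}
Since every range contains $[-\rho,\rho]$, we have
\begin{equation}
v\psi\ge\psi^2+\rho|\psi|.
\label{eq:sector}
\end{equation}
Let $h(t)=\sup_{s\ge t}\|\psi(s)\|_\infty$. As $\Delta(t)\le h(t)+Me^{-at}$, it suffices to prove the three bounds for $h$. By Theorem~\ref{th:arb}, $w$ and $\psi$ decay exponentially at a grid-dependent rate. This is used only to know that limits vanish and suprema are finite.

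We use two kinds of weight vector $p$. The \emph{local weight} at a terminal $o$ is $p=A^{-1}\delta_o$, and the \emph{flat weight} is $p=1_n/\sum_iK_i^P$. For either kind, put
\[
\av{f}=p^Tf,\qquad Q(f,g)=\av{fAg+gAf}.
\]

\begin{lemma}
\label{lem:weights}
Both weights satisfy $p\ge0$, $\av{K^P1_n}=1$ and $Q(f,f)\ge\av{K^Pf^2}$. The entries of the flat weight are at least $1/(\beta n)$. The local weight at $o$ satisfies
\[
\av{Af}=f_o,\qquad Q(f,f)\ge f_o^2,\qquad p_o\ge 1/(\beta n).
\]
\end{lemma}

\begin{proof}
The matrix $A$ is a symmetric nonsingular M-matrix, so $A^{-1}$ has nonnegative entries. For the local weight $\av{Af}=(Ap)^Tf=f_o$, and $f=1_n$ gives $\av{K^P1_n}=1$. For the flat weight, the normalization and the bound on the entries are immediate. Expanding the Laplacian gives
\[
2f_i(Af)_i=(A(f^2))_i+K_i^Pf_i^2+\sum_{j\in\mathcal{N}_i}\frac{(f_i-f_j)^2}{R_{ij}} .
\]
Hence $Q(f,f)\ge(Ap)^Tf^2+\av{K^Pf^2}$, and $Ap\ge0$ for both weights. Finally, for the local weight, the Cauchy--Schwarz inequality yields
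\[
1=(1_n^T\delta_o)^2\le(1_n^TA1_n)(\delta_o^TA^{-1}\delta_o)\le\beta n\,p_o .\qedhere
\]
\end{proof}

In particular $\av{1_n}\le\beta$, and $Q$ is a positive semidefinite symmetric form, so it obeys the Cauchy--Schwarz inequality. To each weight we attach the energy
\[
E(t)=\av{Cw^2+K^I\psi^2}+\beta^6M^2e^{-2at}.
\]

\begin{lemma}
\label{lem:energy}
For either weight, $E$ is nonincreasing, $E(0)\le c_\beta M^2$, and for all $t,T\ge0$,
\begin{gather}
\int_t^\infty Q(w,w)\,ds\le2E(t), \label{eq:diss}\\
TE(t+T)\le c_\beta E(t)+\beta\int_t^{t+T}\av{\psi^2}\,ds. \label{eq:mono}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:w},
\[
\tfrac{d}{dt}\av{Cw^2+K^I\psi^2}=-Q(w,w)-2\av{K^Iw\eta}.
\]
Since $2|K^Iw\eta|\le\frac12K^Pw^2+2\beta^4K^P\eta^2$, the right-hand side is at most $-\frac12Q(w,w)+2\beta^4M^2e^{-2at}$. Thus $\dot E\le-\frac12Q(w,w)$, which gives monotonicity and \eqref{eq:diss}. The bound on $E(0)$ follows from $Cw(0)=y(0)$. For \eqref{eq:mono}, start from $TE(t+T)\le\int_t^{t+T}E\,ds$. The integral of $\av{Cw^2}$ is at most $2\beta^2E(t)$ by \eqref{eq:diss}, and that of the exponential term is at most $E(t)/(2a)$.
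\end{proof}

From now on we work in one of two settings.
\begin{itemize}
\item[(U)] The ranges are uniform, the weights are local, and $\bar E(t)$ is the maximum of $E(t)$ over the $n$ local weights.
\item[(O)] The ranges overlap, the weight is flat, and $\bar E=E$.
\end{itemize}
The next lemma localizes the Lyapunov function of \cite{AL}. It is here that uniformity of the ranges enters.

\begin{lemma}
\label{lem:local}
In setting (U), the local weight at each $o$ satisfies $\av{y^2}\le c_\beta M^2$ and
\begin{equation}
\tfrac{d}{dt}\av{C\psi^2}+\psi_o^2+\av{K^P\psi^2}\le2\av{y\psi}.
\label{eq:kato}
\end{equation}
Moreover $\bar E(t)\le c_\beta M^2/(1+t)$, and
\begin{equation}
h(t)^4\le8\bar E(t)\max_o\int_t^\infty\psi_o^2\,ds\le c_\beta M^2\bar E(t).
\label{eq:agmon}
\end{equation}
\end{lemma}

\begin{proof}
At every terminal, $\psi_i^2$ is the same convex function of $v_i$, with derivative $2\psi_i$. Hence $2\psi_i(v_i-v_j)\ge\psi_i^2-\psi_j^2$. Together with \eqref{eq:sector}, this gives
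\[
2\psi Av\ge A(\psi^2)+K^P\psi^2 .
\]
Now \eqref{eq:kato} follows from $\frac{d}{dt}\av{C\psi^2}=2\av{\psi(y-Av)}$ and Lemma~\ref{lem:weights}.

Let $H=\av{C\psi^2+(K^I)^{-1}y^2}$. By \eqref{eq:v} and \eqref{eq:kato},
\[
\dot H+\psi_o^2+\av{K^P\psi^2}\le-2\av{y\eta}\le c_\beta Me^{-at}\sqrt H .
\]
Since $H(0)\le c_\beta M^2$, we get $H\le c_\beta M^2$ at all times. Integrating once more,
\[
\int_0^\infty\big(\psi_o^2+\av{\psi^2}\big)\,ds\le c_\beta M^2 .
\]
The bound on $\bar E$ follows from \eqref{eq:mono} at $t=0$ and from $E\le E(0)$. Finally, $\psi_o(t)^2=-2\int_t^\infty\psi_ow_o\,ds$. Since $w_o^2\le Q(w,w)$, the Cauchy--Schwarz inequality and \eqref{eq:diss} give
\[
\psi_o(t)^4\le8E(t)\int_t^\infty\psi_o^2\,ds .
\]
The right-hand side is nonincreasing in $t$, so \eqref{eq:agmon} follows.
\end{proof}

\subsection{The effect of the deadband}
When $\rho>0$, inequality \eqref{eq:sector} controls $|\psi|$ itself, which is much larger than $\psi^2$ near equilibrium. To use this, we multiply \eqref{eq:w} by $v$ and obtain
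\begin{multline}
\av{K^Iv\psi}+\av{vAw}+\tfrac{d}{dt}\av{Cvw}\\
=\av{Cw^2}-\av{K^Iv\eta}.
\label{eq:virial}
\end{multline}

\begin{lemma}
\label{lem:apriori}
In both settings, $\bar E(t)\le c/(1+t)$, $\av{v^2}\le c$ and $|\av{vAw}|\le c\,Q(w,w)^{1/2}$.
\end{lemma}

\begin{proof}
In setting (U), Lemma~\ref{lem:local} gives the first claim, and also $\|v\|_\infty\le\rho+h(0)\le c$. Since $Av=y-Cw$, it further gives $\av{(Av)^2}\le c$. Hence $Q(v,v)=2\av{vAv}\le c$. The last claim follows by applying the Cauchy--Schwarz inequality to both terms of $\av{vAw}=Q(v,w)-\av{wAv}$.

In setting (O), the symmetry of $A$ gives
\[
\av{vAw}=\tfrac12Q(v,w)=\tfrac14\tfrac{d}{dt}Q(v,v).
\]
Let $m(t)$ be the maximum of $Q(v,v)^{1/2}$ on $[0,t]$. Integrate \eqref{eq:virial} over $[0,t]$, and use $v(0)=0$, \eqref{eq:sector}, $\av{v^2}\le\beta Q(v,v)$ and Lemma~\ref{lem:energy}. This gives
\[
\tfrac14Q(v(t),v(t))+\int_0^t\av{K^I\psi^2}\,ds\le c+c\,m(t).
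\]
Thus $m^2\le c+cm$, so $m\le c$, which proves the last two claims. It also gives $\int_0^\infty\av{\psi^2}\,ds\le c$, and the first claim follows from Lemma~\ref{lem:energy}.
\end{proof}

\begin{lemma}
\label{lem:rec}
Let $\rho>0$. In both settings, for $t\ge0$ and $T\ge1$,
\begin{gather}
\int_t^{t+T}\av{|\psi|}\,ds\le c\sqrt{T\bar E(t)}, \label{eq:L1}\\
\bar E(t+T)\le c\,\frac{\bar E(t)}{T}+c\,h(t)\sqrt{\frac{\bar E(t)}{T}}, \label{eq:rec}\\
h(t)^2\le c\,n\,e^{-t/(cn)}\bar E(t/2). \label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
Integrate \eqref{eq:virial} over $[t,t+T]$. By \eqref{eq:sector}, its first term is at least $(\rho/\beta)\av{|\psi|}$. By Lemma~\ref{lem:apriori} and \eqref{eq:diss}, the integral of $|\av{vAw}|$ is at most $c\sqrt{TE(t)}$. Both boundary values of $|\av{Cvw}|$ are at most $c\sqrt{E(t)}$. The integral of the right-hand side is at most $cE(t)+cMe^{-at}\le c\sqrt{E(t)}$. This proves \eqref{eq:L1}.

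Inserting $\av{\psi^2}\le h(t)\av{|\psi|}$ and \eqref{eq:L1} into \eqref{eq:mono} gives \eqref{eq:rec}.

The lower bounds on the weights in Lemma~\ref{lem:weights} and the monotonicity of $\bar E$ imply $h^2\le\beta^2n\bar E$. So \eqref{eq:rec} yields
\[
\bar E(t+T)\le c\big(1/T+\sqrt{n/T}\big)\bar E(t).
\]
If $T$ is a sufficiently large constant multiple of $n$, the factor is at most $1/2$. Iterating from time $t/2$ gives $\bar E(t)\le2e^{-t/(cn)}\bar E(t/2)$, and \eqref{eq:exp} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (b) follows from Lemma~\ref{lem:local}. Part (c) follows from \eqref{eq:exp} and Lemma~\ref{lem:apriori} in setting (O). For part (a) we work in setting (U), and improve the decay of $\bar E$ from $t^{-1}$ to $t^{-2}$ and then to $t^{-3}$.

\emph{Step 1: $\bar E(t)\le c/t^2$.}
Let $S_2=\sup_{t\ge1}t^2\bar E(t)$, which is finite by Theorem~\ref{th:arb}. For $t\ge1$, apply \eqref{eq:rec} with $T=t$, and use $h\le c\bar E^{1/4}$ from \eqref{eq:agmon}:
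\[
(2t)^2\bar E(2t)\le c\,t\bar E(t)+c\big(t^2\bar E(t)\big)^{3/4}\le c+cS_2^{3/4}.
\]
On $[1,2]$ we have $t^2\bar E(t)\le c$. Hence $S_2\le c+cS_2^{3/4}$, and so $S_2\le c$.

\emph{Step 2: after a fixed time, no $v_i$ crosses the deadband.}
By \eqref{eq:diss} and Step 1, for every $o$ and $t\ge1$,
\[
\int_t^{2t}|w_o|\,ds\le\sqrt{2t\bar E(t)}\le c\,t^{-1/2}.
\]
Summing over dyadic intervals, we find $t_0\ge1$, depending only on $\beta$, $M$ and $\rho$, such that $\int_{t_0}^\infty|w_o|\,ds\le\rho$ for all $o$. Therefore each $\psi_i$ is either nonnegative throughout $[t_0,\infty)$ or nonpositive throughout $[t_0,\infty)$.

By \eqref{eq:v}, $|\dot y_i|\le\beta(h(0)+M)\le c$, so $|y_i(t_0)|\le c$. If $\psi_i\ge0$ on $[t_0,\infty)$, then $\dot y_i\le\beta Me^{-at}$ there, and hence $y_i\le c$. If $\psi_i\le0$, then likewise $y_i\ge-c$. In both cases
\begin{equation}
y_i\psi_i\le c|\psi_i|\qquad\text{for all }t\ge t_0 .
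\label{eq:sign}
\end{equation}

\emph{Step 3: $\bar E(t)\le c/t^3$ and $h(t)\le c/t$.}
Let $S_3=\sup_{t\ge t_0}t^3\bar E(t)<\infty$, and let $t\ge t_0$. Integrate \eqref{eq:kato} over $[t,\infty)$, and use \eqref{eq:sign} and then \eqref{eq:L1} on dyadic intervals:
\[
\int_t^\infty\!\psi_o^2\,ds\le c\bar E(t)+c\sum_{j\ge0}\sqrt{2^jt\,\bar E(2^jt)}\le\frac{c\sqrt{S_3}}{t}.
\]
In the last inequality we used $\bar E\le c\sqrt{\bar E}$. The first inequality of \eqref{eq:agmon} now gives
\begin{equation}
h(t)\le cS_3^{3/8}/t .
\label{eq:hS}
\end{equation}
By \eqref{eq:rec} with $T=t$, Step 1 and \eqref{eq:hS},
\[
(2t)^3\bar E(2t)\le c\,t^2\bar E(t)+c\,t\,h(t)\sqrt{t^3\bar E(t)}\le c+cS_3^{7/8}.
\]
On $[t_0,2t_0]$ we have $t^3\bar E(t)\le c$. Hence $S_3\le c+cS_3^{7/8}$, and so $S_3\le c$.

Since $h$ and $\bar E$ are also at most $c$ on $[0,t_0]$, we obtain $h(t)\le c/(1+t)$ and $\bar E(t)\le c/(1+t)^3$ for all $t\ge0$. The first bound proves (a) for $t\le n$. For $t\ge n$, the second bound and \eqref{eq:exp} give
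\[
h(t)^2\le c\,n\,t^{-3}e^{-t/(cn)}\le c\,t^{-2}e^{-t/(cn)},
\]
which completes the proof.
\end{proof}

\section{Current sharing under large loads}
\label{sec:sharing}
The current sharing result of \cite{AL} concerns loads so small that no integrator is ever active. Because Theorem~\ref{th:main} is uniform in the resistances, it lets us treat loads that do activate the integrators.

\begin{theorem}
\label{th:sharing}
Let the ranges be uniform with $\rho>0$, let all $V_i^\nom$ be equal, let $K^I=\sigma K^P$ for some $\sigma>0$, and let $z(0)=0$. Fix any grid, any $I^\inj$ and any $V(0)$, and multiply all resistances by $\gamma\in(0,1/2]$. Then
\[
\big\|\lim_{t\to\infty}u(t)-u^*\big\|_\infty\le c\,\gamma\log(1/\gamma),
\]
with $c$ independent of $\gamma$. Thus Objective~\ref{obj:u} holds in the limit $\gamma\to0$.
\end{theorem}

\begin{proof}
Here $c$ may depend on everything except $\gamma$ and time. Theorem~\ref{th:main}(a) gives $\Delta(t)\le ce^{-t/c}$. Hence $V$, $z$ and $u$ are bounded by $c$, and they converge by Theorem~\ref{th:arb}.

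Let $\osc f=\max_if_i-\min_if_i$, and let $\LR$ be the unscaled Laplacian. Since the grid is connected, $\osc(e^{-sC^{-1}\LR}f)\le ce^{-s/c}\|f\|_\infty$ for $s\ge0$. Variation of constants in $C\dot V=-\gamma^{-1}\LR V+I^\inj+u$ gives
\[
\osc V(t)\le c\big(e^{-t/(c\gamma)}+\gamma\big).
\]
As the ranges are uniform, $\osc\phi(V)\le\min(\osc V,2\Delta)$. For every $T\ge0$ we therefore have
\[
\osc z(\infty)\le c\gamma(1+T)+ce^{-T/c}.
\]
Take $T=c\log(1/\gamma)$. The numbers
\[
u_i(\infty)/K_i^P=V_i^\nom-V_i(\infty)-\sigma z_i(\infty)
\]
then differ from each other by at most $c\gamma\log(1/\gamma)$. At equilibrium $\sum_iu_i=-\sum_iI_i^\inj$, so their mean with weights $K_i^P$ equals $\mu$. The claim follows.
\end{proof}

\section{Worst-case grids}
\label{sec:lower}
We now show that the rates of Theorem~\ref{th:main} are attained by grids of identical terminals, however the controller is tuned. Any value of $y(0)$ can be realized by a choice of $I^\inj$.

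\begin{theorem}
\label{th:lower}
Let $C_i=C_0$, $K_i^P=k$ and $K_i^I=\kappa$ for all $i$, where $C_0,k,\kappa>0$ are arbitrary. In each case below there are $c$ and $n_0$, independent of $n$ and $t$, such that the stated bound is achieved with $\|V(0)\|_\infty,\|y(0)\|_\infty\le M$.
\begin{enumerate}
\item[(a)] Let the ranges be uniform with $\rho>0$, and let $M>\max(1,k)\rho$. For all $n\ge n_0$ and $t\ge0$, some star with at most $n$ terminals has
\[
\Delta(t)\ge\frac{e^{-ct/n}}{c(1+t)} .
\]
\item[(b)] Let the ranges be uniform with $\rho=0$, and let $M>0$. For all $t\ge c$, some tree has $\Delta(t)\ge Mt^{-1/4}/c$.
\item[(c)] Fix two different ranges that contain $0$, and let $M$ be sufficiently large in terms of $k$ and these ranges. For all $n\ge n_0$, some star with $n$ terminals, each having one of the two ranges, has $\Delta(t)\ge e^{-ct/n}/c$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

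\begin{proof}
\emph{A slow solution on a star.}
Fix an integer $n_0\ge\max(2,8\kappa C_0/k^2)$. For $n\ge n_0$, let $\lambda$ be the smaller root of
\[
\lambda(k-C_0\lambda)=2\kappa/(n+1),
\]
and let $g=k-C_0\lambda$. Then $g\in[k/2,k]$ and $0<\lambda\le4\kappa/(kn)$. Join terminal $1$ to every other terminal by a line of conductance $g$. With $b=\overline V_1$, $\xi>0$ and $\theta\ge0$, put
\begin{align*}
V_1(t)&=b+\xi e^{-\lambda t},\\
V_j(t)&=b+\theta-\tfrac{\xi}{2}(1-e^{-\lambda t}),\qquad j\ge2 .
\end{align*}
Suppose that the leaves stay in their ranges. Then \eqref{eq:hb} reduces to $C_0\lambda+g-k=0$ at a leaf, and to $\kappa=\lambda g(n+1)/2$ at the center. Both equations hold. So $V$ and $y=C\dot V+AV$ solve \eqref{eq:cl}, with $\Delta(t)=\xi e^{-\lambda t}$.

\emph{Part (a).}
Choose $\xi_0\in(0,\rho]$ with $\max(1,k)(\rho+\xi_0)\le M$, and take $\theta=0$ and $\xi=\xi_0/n$. The leaves stay in $[0,\rho]$, and
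\[
y_1(0)=k\rho+g\xi_0,\qquad y_j(0)=k\rho-(g+C_0\lambda/2)\xi .
\]
The data are therefore bounded by $M$, and $\Delta(t)\ge(\xi_0/n)e^{-4\kappa t/(kn)}$. For given $n$ and $t$, use the star of size $n'=\min(n,n_0+\lceil t\rceil)$. It satisfies $n'\le c(1+t)$ and $t/n'\le1+t/n$, which proves (a).

\emph{Part (c).}
After changing the signs of $V$ and $y$ if necessary, the two upper limits are $0\le b<b'$. Give the center the range with limit $b$, give the leaves the other range, and take $\theta=\xi=b'-b$. The leaves stay in $[b,b']$, which is contained in their range. Moreover $V(0)=b'1_n$, and $y_i(0)=kb'+C_0\dot V_i(0)\in[0,kb']$. So (c) holds for every $M\ge\max(1,k)b'$.

\emph{Part (b).}
The system is now linear. Let $V(0)=0$ and $y(0)=d$. For $s>0$, the Laplace transform of $V$ is
\begin{align*}
\hat V(s)&=s^{-1}\big(C_0s+k+\kappa/s+\LR\big)^{-1}d\\
&=\int_0^\infty s^{-1}e^{-x(C_0s+k+\kappa/s)}e^{-x\LR}d\;dx ,
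\end{align*}
where scalars inside the inverse multiply the identity matrix. The transform of the bounded function $t\mapsto J_0(2\sqrt{\kappa xt})$, with $J_0$ the Bessel function, is $s^{-1}e^{-\kappa x/s}$. Hence
\begin{gather*}
V(t)=\int_0^{t/C_0}G_t(x)\,e^{-x\LR}d\;dx,\\
G_t(x)=e^{-kx}J_0\big(2\sqrt{\kappa x(t-C_0x)}\big).
\end{gather*}

Let $f:[0,\infty)\to[-1,1]$ be continuous. Take the complete $q$-ary tree of depth $N^2$ with root $o$ and all conductances $N/q$. Put $d_i=Mf(l/N)$ for the terminals $i$ at depth $l$. On vectors $F$ that depend only on the depth,
\[
(\LR F)_l=N(F_l-F_{l+1})+\tfrac Nq(F_l-F_{l-1}),
\]
where the first term is absent at the leaves and the second at the root. As $q\to\infty$, this restriction of $-\LR$ converges to the generator of a Poisson process of rate $N$ stopped at $N^2$. Thus $(e^{-x\LR}d)_o$ tends to the expectation of $Mf(\min(P,N^2)/N)$, where $P$ is Poisson with mean $Nx$. As $N\to\infty$, this expectation tends to $Mf(x)$ by the law of large numbers.

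Since $\|e^{-x\LR}d\|_\infty\le M$, dominated convergence shows that $V_o(t)$ can be made arbitrarily close to $M\int_0^{t/C_0}G_tf\,dx$. Letting $f$ approximate the sign of $G_t$, we obtain, for $t\ge2C_0$, a tree with
\[
\Delta(t)\ge\frac M2\int_1^2|G_t(x)|\,dx .
\]
For large $t$ and $x\in[1,2]$, the argument $\zeta(x)$ of $J_0$ and its derivative $\zeta'(x)$ both lie between positive constant multiples of $\sqrt t$. Substituting $\zeta$ for $x$ and using
\[
J_0(\zeta)=\sqrt{2/(\pi\zeta)}\cos(\zeta-\pi/4)+O(\zeta^{-3/2})
\]
shows that the integral is at least $t^{-1/4}/c$.
\end{proof}

\begin{remark}
The Bessel kernel and the exponent $1/4$ are known from the theory of inverses of semigroup generators on Banach spaces; see \cite{dL,Wak}. The trees above realize that extremal behavior in resistor networks.
\end{remark}

\begin{remark}
For disjoint ranges there is no decay estimate independent of the resistances, even when $n=2$. Take $V(0)=0$, so that $W(0)$ in the proof of Theorem~\ref{th:arb} does not depend on $R_{12}$. From $\dot W\le-2(\dot V_1-\dot V_2)^2/R_{12}$ we get $|V_1(t)-V_2(t)|^2\le tR_{12}W(0)/2$. For each fixed $t$, the lower limit of $\Delta(t)$ as $R_{12}\to0$ is therefore at least half the gap between the ranges.
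\end{remark}

\section{Discussion and conclusions}
\label{sec:disc}
The deadband PI controller of \cite{AL} brings the voltages into arbitrary operating ranges, exponentially fast on each grid. Theorems~\ref{th:main} and~\ref{th:lower} determine the worst-case time after which all violations stay below a small tolerance $\varepsilon$, for resistive grids that satisfy Assumption~\ref{ass} with $M$ large enough. Over grids of all sizes, this time is of order $\varepsilon^{-1}$ for a common range of positive width, and of order $\varepsilon^{-4}$ for ordinary PI control with a common setpoint. For large $n$ and terminals that use two different overlapping ranges, it is of order $n\log(1/\varepsilon)$. Under the conditions of Theorem~\ref{th:sharing}, the controller also retains proportional current sharing at low resistances when the loads are large.

Some questions remain open. We have not optimized the constants. The worst-case grids contain terminals of high degree, so better rates may hold on sparse grids with bounded conductances. Finally, the proof of Theorem~\ref{th:main} relies on the maximum principle for resistive networks, and it does not cover inductive lines or constant power loads.

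\end{document}
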